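\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\ints}{\mathbb Z}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\dd}{\mathsf d}
\newcommand{\eu}{\mathrm e}

\title{The Hausdorff dimension of imperfection\\ in infinite Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

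\begin{abstract}
A Gaussian graphical model is perfect if separation in the graph accounts for all of its conditional independences. Amini, Aragam and Zhou showed that on a finite graph, almost every ray $I+\eps\Delta$ of precision matrices contains only finitely many imperfect models. We ask how large this exceptional set is on an infinite graph, and give an answer for every connected graph $G$ of bounded degree. It involves one combinatorial invariant $h\in[0,\infty]$, the dimension of a space of induced subgraphs of $G$. For independent uniform edge weights, the essential supremum of the Hausdorff dimension of the exceptional $\eps\le t$, multiplied by $\log_2(1/t)$, tends to $h$ as $t\to0$. Almost sure perfectness breaks down at $\eps=2^{-h}$, up to factors that depend only on the maximum degree. In particular, weakly coupled models are almost surely perfect if and only if $h<\infty$. An infinite vertex-transitive graph has this property exactly when it is a tree or has linear growth. In general, growth is not the criterion: some graphs with a cycle and exponential growth have $h=0$.
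\end{abstract}

\section{Introduction}

In an undirected graphical model, separation in a graph $G$ implies conditional independence (CI). The model is \emph{perfect}, or \emph{faithful}, if the converse also holds. Methods that learn a graph from CI tests rely on this converse, and the usual justification is that it fails only on a null set of parameters.

Amini, Aragam and Zhou \cite{AAZ} gave a concrete description of this null set for Gaussian models on a finite graph. They write a normalized precision matrix as $I+\eps\Delta$, where $\Delta$ carries weights $\delta_e\in[-1,1]$ on the edges, and consider the set $B_\delta$ of those $\eps$ for which the model is imperfect. Their Theorem~2 states that $B_\delta$ is finite for almost every direction $\delta$.

This parametrization also makes sense on an infinite graph of bounded degree, the natural setting for time series and spatial fields. There is no Lebesgue measure on infinite precision matrices, but one can still draw $\delta$ uniformly from the cube. This leads to our question: \emph{How large is $B_\delta$ on an infinite graph, and what property of the graph determines its size?}

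Each single unwanted CI statement still has probability zero. However, there are now uncountably many conditioning sets, and the answer depends on how many of them can be told apart from a fixed pair of vertices. We measure this by a number $h(G)$, the \emph{channel dimension}. We show that it gives the leading term of the Hausdorff dimension of $B_\delta$ near the origin, and that it locates the coupling strength at which almost sure perfectness is lost. No symmetry of the graph is assumed.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:ggm} fixes the model. The main result is stated in Section~\ref{sec:main}. Section~\ref{sec:construction} defines $h(G)$ and gives a quantitative version, which is proved in Section~\ref{sec:proofs}. The key lemma and the computations for particular graphs are proved in Section~\ref{sec:aux}.

\subsection{Related work}\label{sec:related}

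For finite graphs, almost sure perfectness is known for directed acyclic graphs \cite{SGS,Meek} and for Gaussian chain graphs \cite{LPM,Pena}. The proof in \cite{AAZ} builds on a construction of Ln\v{e}ni\v{c}ka and Mat\'u\v{s} \cite{LM}. Boeken, Forr\'e and Mooij \cite{BFM} have since extended typicality of faithfulness to exponential families and nonparametric models, again on finite graphs. Uhler et al.\ \cite{URBY} showed that nearly unfaithful directed models can occupy a large volume. Perfectness is automatic for Gaussian models on finite trees \cite{BGM} and under total positivity \cite{Fallat}. For countably many variables, Montague and Rajaratnam \cite{MR} give conditions under which separation implies CI. We study the reverse implication, for which we know of no published generic result that allows infinite conditioning sets.

Our lower bounds use the transversality method of fractal geometry \cite{PoS,Sol,PS}. The closest precedent is due to Peres, Simon and Solomyak \cite{PSS}. For suitable i.i.d.\ $Y_k>0$ with $\ex\log Y_1<0$, they show that the set of sums $\sum_k a_kY_1\cdots Y_k$, with $a_k\in\{0,1\}$, has positive length if $\log2>|\ex\log Y_1|$ and dimension $\log 2/|\ex\log Y_1|$ otherwise. We borrow their plan of restricting to a good event and then varying a random parameter at the first place where two codes differ. The new difficulty is that a general graph gives no iterated function system. The influence of a distant vertex is a signed sum over walks, which may cancel. Lemmas~\ref{lem:moment} and~\ref{lem:key} control this cancellation on every graph of bounded degree. Our invariant $h$ is, up to normalization, the logarithm of a branching number in the sense of Lyons \cite{Lyons}, applied to a tree of induced subgraphs.

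\subsection{Gaussian graphical models on infinite graphs}\label{sec:ggm}

Throughout, $G=(V,E)$ is a connected simple graph with at least one edge and maximum degree $D<\infty$. We abbreviate $\{i\}$ to $i$ and $\{i,j\}$ to $ij$. The subgraph induced by $S\subset V$ is $G[S]$, and $V_n(o)$ is the ball of radius $n$ about a vertex $o$. Let $\rho$ be the norm of the adjacency operator on $\ell^2(V)$, and let $\gamma=\limsup_n|V_n(o)|^{1/n}$, which does not depend on $o$. Both lie in $[1,D]$.

Let $\pr$ be the law under which the weights $\delta=(\delta_e)_{e\in E}$ are independent and uniform on $[-1,1]$. Let $\Delta$ be the symmetric matrix with $\Delta_{u,v}=\delta_{uv}$ for $uv\in E$ and zeros elsewhere, and put
\[
A=A^{\delta,\eps}=I+\eps\Delta,\qquad 0<\eps<1/\rho .
\]
The spectrum of $A$ lies in $[1-\rho\eps,1+\rho\eps]$, so there is a centered Gaussian field $X=(X_v)_{v\in V}$ with covariance $A^{-1}$. For $\eps>1/\rho$, positive definiteness would fail with positive probability.

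We write $A_{S,T}$ for a submatrix and $A_S=A_{S,S}$. The inverse $\Gamma_S=(A_S)^{-1}$ is the conditional covariance of $X_S$ given $X_{V\setminus S}$; see Lemma~\ref{lem:cond}. Since $\Gamma_S$ is block diagonal over the components of $G[S]$, separation implies CI.

\begin{defn}
The matrix $A$ is \emph{perfect} if, for all disjoint $S_1,S_2,K\subset V$, the families $X_{S_1}$ and $X_{S_2}$ are independent given $X_K$ only when $K$ separates $S_1$ from $S_2$ in $G$. Equivalently, $\Gamma_S(i,j)\ne0$ whenever $i$ and $j$ lie in the same component of $G[S]$. We set
\[
B_\delta=\{\eps\in(0,1/\rho):\ A^{\delta,\eps}\text{ is not perfect}\}.
\]
\end{defn}

\section{Main result}\label{sec:main}

Write $\dim_H$ for Hausdorff dimension, with $\dim_H\emptyset=0$, and let
\[
\dd(t)=\operatorname*{ess\,sup}_{\delta}\ \dim_H\big(B_\delta\cap(0,t]\big),\qquad 0<t<1/\rho .
\]
The channel dimension $h=h(G)\in[0,\infty]$ is defined in Section~\ref{sec:channels} from the graph alone.

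\begin{thm}\label{thm:main}
For every connected graph $G$ of bounded degree,
\begin{equation}\label{eq:main}
\lim_{t\to0}\ \dd(t)\log_2(1/t)=h(G).
\end{equation}
Moreover, the following are equivalent:
\begin{enumerate}[(i)]
\item $h(G)<\infty$;
\item for every sufficiently small $\eps$, the matrix $A^{\delta,\eps}$ is almost surely perfect;
\item for some $\eps\in(0,1/\rho)$, the matrix $A^{\delta,\eps}$ is almost surely perfect.
\end{enumerate}
\end{thm}

For vertex-transitive graphs, the criterion takes a familiar form. We say that $G$ has linear growth if $|V_n(o)|=O(n)$.

\begin{cor}\label{cor:trans}
Let $G$ be infinite and vertex-transitive. Then $\dim_H(B_\delta\cap(0,t])=\dd(t)$ almost surely, and exactly one of the following holds.
\begin{enumerate}[(a)]
\item $G$ is a tree, and $B_\delta$ is almost surely empty.
\item $G$ has a cycle and linear growth, and $0<h<\infty$. Each sufficiently small $\eps$ gives an almost surely perfect model, yet $\dd(t)>0$ for all $t$.
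\item $G$ has a cycle and does not have linear growth, and $h=\infty$. Each $\eps\in(0,1/\rho)$ gives an almost surely imperfect model.
\end{enumerate}
\end{cor}

Both behaviors can occur on one graph. This happens already for banded precision matrices, that is, for Gaussian Markov chains of higher order.

\begin{cor}\label{cor:band}
Let $p\ge2$ and $V=\ints$, with $u,v$ adjacent when $0<|u-v|\le p$. Then $p-1\le h\le p$. The model is almost surely perfect if $\eps<2^{-p}/(2p)$, and almost surely imperfect if $2\eu\cdot2^{-p}<\eps<1/(2p)$. The second range is nonempty for $p\ge7$.
\end{cor}

\begin{rem}
These results can be read in terms of finite conditioning sets. By the Neumann series, $\Gamma_S(i,j)$ is continuous in $S\supset ij$ for the product topology on $\{0,1\}^V$. This space is compact and the cofinite sets are dense in it. Hence $A$ is perfect if and only if, for every path $P$ with ends $i\neq j$,
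\[
\inf\big\{|\operatorname{cov}(X_i,X_j\mid X_K)|:\ K\text{ finite},\ K\cap P=\emptyset\big\}>0 .
\]
Each of these countably many covariances is almost surely nonzero, by Lemma~\ref{lem:moment}. What is at stake is whether a fixed open path guarantees an amount of dependence that does not deteriorate as more variables are conditioned on.
\end{rem}

\section{Construction of the invariant}\label{sec:construction}

We first describe the sets of unconditioned variables that can produce a cancellation. We then state Theorem~\ref{thm:tech}, from which Theorem~\ref{thm:main} follows.

\subsection{The space of channels}\label{sec:channels}

Fix distinct vertices $i,j$. Let $\Kc^{ij}$ be the family of sets $R\subset V\setminus ij$ such that every component of $G[R]$ contains a neighbor of $i$ or of $j$. For $R\in\Kc^{ij}$, put
\[
R_n=\{v\in R:\ v\text{ is within distance $n$ of $ij$ in }G[R\cup ij]\}.
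\]
These finite sets increase to $R$, and $R_n$ determines $R_m$ for $m\le n$. For $R\ne R'$, let $R\wedge R'$ be the largest $n$ with $R_n=R'_n$, and define the distance between $R$ and $R'$ to be $4^{-R\wedge R'}$. Then $\Kc^{ij}$ is an inverse limit of finite sets, and so a compact metric space. We call $[R]_n=\{R'\in\Kc^{ij}:R'_n=R_n\}$ a \emph{cylinder} of level $n$.

\begin{defn}
A set $R\in\Kc^{ij}$ is an \emph{$ij$-channel} if every component of $G[R]$ contains both a neighbor of $i$ and a neighbor of $j$, and $G[R\cup ij]$ has a cycle through $i$ and $j$. Let $\Cc^{ij}$ be the set of $ij$-channels. The \emph{channel dimension} of $G$ is
\[
h(G)=\sup_{i\ne j}\ \dim_H\Cc^{ij}.
\]
\end{defn}

Trees have no channels and finite graphs have finitely many, so $h=0$ in both cases. Lemma~\ref{lem:h} gives simple upper and lower bounds for other graphs.

\subsection{The size of the imperfect set}

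Define
\begin{equation}\label{eq:kappa}
\kappa=\inf_{0<s<1/2}\Big(\frac{\gamma}{1-s}\Big)^{1/s}.
\end{equation}
Then $\eu\le\kappa\le4\gamma^2\le4D^2$, and $\kappa=\eu=2.718\ldots$ for graphs of subexponential growth ($\gamma=1$).

\begin{thm}\label{thm:tech}
Let $\eps,t\in(0,1/\rho)$, and interpret $2^{-\infty}$ as $0$.
\begin{enumerate}[(a)]
\item If $\eps<2^{-h}/\rho$, then $A^{\delta,\eps}$ is almost surely perfect.
\item If $\eps>\kappa2^{-h}$, then $A^{\delta,\eps}$ is imperfect with positive probability.
\item $\dd(t)\le h/\log_2(1/(\rho t))$.
\item $\dd(t)\ge\min\{1,\ h/\log_2(\kappa/t)\}$.
\end{enumerate}
\end{thm}

For intuition, there are roughly $4^{hn}$ ways to choose a channel up to depth $n$, and later choices move the conditional covariance of $X_i$ and $X_j$ by roughly $\eps^{2n}$. Its possible values should thus form a null set when $4^h\eps^2$ is small and have positive length when $4^h\eps^2$ is large.

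The theorem leaves a window of ratio $\kappa\rho\le4D^3$, and we do not claim that it contains a single critical value. The first example below shows that the constant $\eu$ cannot be lowered. The second shows that $h$ cannot be replaced by a measure of volume growth.

\begin{prop}\label{prop:examples}
\begin{enumerate}[(a)]
\item For each integer $m\ge1$ there is a graph with $D=3$, $\gamma=1$ and $h=m/2$ on which $A^{\delta,\eps}$ is almost surely perfect whenever $\eps<(1-3\eps)\,\eu\,2^{-h}$. On these graphs the transition takes place at $(\eu+o(1))2^{-h}$ as $m\to\infty$.
\item There is a graph of bounded degree with a cycle such that $|V_n(o)|\ge2^{n/4}$ for all $n$ and $h=0$. On it, every $\eps\in(0,1/\rho)$ gives an almost surely perfect model.
\end{enumerate}
\end{prop}

\section{Proof of main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Multiply parts (c) and (d) of Theorem~\ref{thm:tech} by $\log_2(1/t)$ and let $t\to0$. This gives \eqref{eq:main}, also when $h=\infty$, in which case $\dd(t)=1$. Part (a) shows that (i) implies (ii), which trivially implies (iii). If $h=\infty$, part (b) applies to every $\eps$, so (iii) implies (i). \qed

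\subsection{Proof of Theorem~\ref{thm:tech}}

\paragraph{Reduction to channels.}
For $i\ne j$ and any $R\subset V\setminus ij$, define
\[
f_R=f_R^{ij}=A_{i,j}-A_{i,R}\,\Gamma_R\,A_{R,j}.
\]
This is the off-diagonal entry of the $2\times2$ Schur complement of $A_R$ in $A_{R\cup ij}$. That matrix is positive definite with diagonal entries at most $1$, so its determinant $\omega$ lies in $(0,1]$, and
\begin{equation}\label{eq:schur}
\Gamma_{R\cup ij}(i,j)=-f_R/\omega .
\end{equation}
Block inversion also gives, for distinct $u,v\in S$,
\begin{equation}\label{eq:row}
\Gamma_S(u,u)\ge1,\qquad \Gamma_S(u,v)=-\Gamma_S(u,u)\,\big(A_{u,S\setminus u}\Gamma_{S\setminus u}\big)(v).
\end{equation}
Expanding $\Gamma_R$ in a Neumann series gives the walk-sum formula (cf.\ \cite{MJW})
\begin{equation}\label{eq:walk}
f_R=-\sum_{W}(-\eps)^{|W|}\delta_W .
\end{equation}
Here $W$ ranges over walks from $i$ to $j$ with all interior vertices in $R$, $|W|$ is the length, and $\delta_W$ is the product of the weights along $W$. There are at most $\rho^m$ such walks of length $m$. For $R\in\Kc^{ij}$, a walk that visits $R\setminus R_n$ has length more than $2n$. Therefore
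\begin{equation}\label{eq:local}
|f_R-f_{R_n}|\le\frac{(\rho\eps)^{2n}}{1-\rho\eps}.
\end{equation}
It also follows that $f_R$ is jointly continuous in $(R,\delta,\eps)$, with the product topology on the weights. For $\eps\le t<1/\rho$, it and its first two derivatives in $\eps$ are bounded uniformly in $R$ and $\delta$.

\begin{lem}\label{lem:reduce}
The matrix $A$ is imperfect if and only if some $\delta_e$ is zero or $f_R^{ij}=0$ for some pair $i,j$ and some $ij$-channel $R$.
\end{lem}

\begin{proof}
Sufficiency follows from \eqref{eq:schur}. Conversely, suppose that no weight is zero and that $\Gamma_S(i,j)=0$ for some $i,j$ in the same component of $G[S]$. Choose such a pair at the least distance in $G[S]$. If a vertex $u$ separated $i$ from $j$ in $G[S]$, then
\[
0=\Gamma_{S\setminus u}(i,j)=\Gamma_S(i,j)-\Gamma_S(i,u)\Gamma_S(u,j)/\Gamma_S(u,u),
\]
and one of the closer pairs $(i,u)$, $(u,j)$ would also give a zero. So there is no such $u$.

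Let $R$ be the union of the components of $G[S\setminus ij]$ that contain neighbors of both $i$ and $j$. By \eqref{eq:walk} and \eqref{eq:schur}, $f_R=f_{S\setminus ij}=0$. If $i$ and $j$ are not adjacent, Menger's theorem gives a cycle through them in $G[S]$, and it lies in $R\cup ij$. If they are adjacent, then $R\ne\emptyset$ because $f_\emptyset=\eps\delta_{ij}\ne0$, and again there is such a cycle. Thus $R$ is a channel.
\end{proof}

The next lemma bounds the negative moments of a conditional covariance by those of the product of the entries of $A$ along one path, whatever the rest of the graph may be.

\begin{lem}\label{lem:moment}
Let $R\subset V\setminus ij$ contain the interior of a path of length $L$ from $i$ to $j$. For $0<s<1$,
\[
\ex\,|\Gamma_{R\cup ij}(i,j)|^{-s}\le\ex\,|f_R^{ij}|^{-s}\le\big((1-s)\eps^s\big)^{-L}.
\]
\end{lem}

\begin{proof}
The first inequality is \eqref{eq:schur}. For the second, note that $\ex|aw+c|^{-s}\le|a|^{-s}/(1-s)$ when $w$ is uniform on $[-1,1]$ and $a,c$ are real constants. If $L=1$, then $f_R^{ij}$ is affine in $\delta_{ij}$ with slope $\eps$, and we are done. Otherwise let $u\in R$ follow $i$ on the path. Then $f_R^{ij}$ is affine in $\delta_{iu}$, and by \eqref{eq:row} its slope is
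\begin{equation}\label{eq:slope}
-\eps\,(\Gamma_RA_{R,j})(u)=-\eps\,\Gamma_R(u,u)\,f^{uj}_{R\setminus u}.
\end{equation}
This has absolute value at least $\eps|f^{uj}_{R\setminus u}|$. Integrate over $\delta_{iu}$ and use induction on $L$.
\end{proof}

\paragraph{Cells.}
Let $R$ be an $ij$-channel. It has at most $D$ components. Take the two arcs of a cycle through $i$ and $j$, and add one path from $i$ to $j$ through each component that the cycle misses. We obtain at least two internally disjoint paths $P_1,P_2,\ldots$ from $i$ to $j$. Their interior vertices form a finite set $F$ that meets every component of $G[R]$. For large $k$,
\begin{equation}\label{eq:cell}
F\subset R_{k-1},\quad\text{and every vertex of $R_1$ is within distance $k$ of $F$ in $G[R_k]$}.
\end{equation}
Property \eqref{eq:cell} depends only on $R_k$, and it implies that every member of $[R]_k$ is a channel. We call $\Zc=[R]_k$, together with these paths, a \emph{cell}.

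Thus $\Cc^{ij}$ is a countable union of cells, each of them compact, and $h$ is the supremum of the dimensions of all cells. By Lemma~\ref{lem:reduce}, the set of imperfect pairs $(\delta,\eps)$ is $\sigma$-compact, so the events considered below are measurable. Constants $C$ may depend on the cell and on fixed parameters, but not on $R$, $n$, $r$ or $\delta$.

\paragraph{Upper bounds.}
For parts (a) and (c) we may assume $h<\infty$. Fix a cell $\Zc$ of level $k$. For any $\beta>h$, we can cover $\Zc$ by countably many cylinders $[U]_n$, where $n\ge k$ and $U=R_n$ for some $R\in\Zc$, so that
\begin{equation}\label{eq:cover}
\sum_{(U,n)}4^{-\beta n}\quad\text{is arbitrarily small.}
\end{equation}
Every such $U$ contains $F$. By Lemma~\ref{lem:moment} and Markov's inequality, for each $s\in(0,1)$,
\begin{equation}\label{eq:smallball}
\pr(|f_U|\le r)\le Cr^s,
\end{equation}
uniformly in $U$ and in $\eps$ bounded away from $0$.

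\begin{lem}\label{lem:cover}
Fix $\eps$ and $0<\lambda<2^{-h}$. Suppose that $Y=\sup_{R\in\Zc,\,n\ge k}\lambda^{-2n}|f_R-f_{R_n}|$ is almost surely finite. Then almost surely $f_R\ne0$ for all $R\in\Zc$.
\end{lem}

\begin{proof}
Choose $s<1$ and $\beta>h$ with $\lambda^s\le2^{-\beta}$. If $Y\le M$ and $f_R=0$ for some $R\in\Zc$, then $|f_U|\le M\lambda^{2n}$ for some member of the cover. By \eqref{eq:smallball}, this has probability at most $CM^s\sum4^{-\beta n}$. Apply \eqref{eq:cover}, and then let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tech}(a) and (c)]
Part (a) follows from Lemma~\ref{lem:cover} with $\lambda=\rho\eps$, together with \eqref{eq:local} and Lemma~\ref{lem:reduce}.

For (c), fix $0<t_0<t$ and $\alpha>h/\log_2(1/(\rho t))$. Choose $s<1$ and $\beta>h$ with $(\rho t)^{\alpha+s-1}\le2^{-\beta}$, and put $r_n=(\rho t)^{2n}$. For each member $[U]_n$ of the cover, divide $[t_0,t]$ into at most $2/r_n$ intervals of length at most $r_n$. Suppose that $f_R$ vanishes in one of them for some $R\in[U]_n$. By \eqref{eq:local} and the bound on $\partial_\eps f_U$, we then have $|f_U|\le Cr_n$ at its left endpoint. Mark all intervals with this last property.

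The marked intervals cover $\{\eps\in[t_0,t]:f_R=0\text{ for some }R\in\Zc\}$. By \eqref{eq:smallball}, the expected sum of the $\alpha$th powers of their lengths is at most
\[
C\sum_{(U,n)} r_n^{\alpha+s-1}\le C\sum_{(U,n)}4^{-\beta n}.
\]
By \eqref{eq:cover}, the covered set almost surely has $\alpha$-dimensional Hausdorff measure zero. A countable union over cells and over $t_0\to0$ proves (c).
\end{proof}

\paragraph{Lower bounds.}
Fix a cell $\Zc$ of level $k$. Let $e_0$ be the edge of $P_1$ at $i$, and write $x=\delta_{e_0}$. A walk in \eqref{eq:walk} can use $e_0$ only as its first step. Hence
\[
f_R=a_Rx+c_R,
\]
where $a_R$ and $c_R$ do not depend on $x$ and have the same continuity and boundedness properties as $f_R$. Where $a_R\ne0$, put $y_R=-c_R/a_R$. This is the value of $x$ at which the channel $R$ cancels. We write $\partial_e$ for the derivative in $\delta_e$. The following key lemma, proved in Section~\ref{sec:key}, says that every distant vertex of $R$ has a quantifiable effect on $y_R$.

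\begin{lem}\label{lem:key}
Let $R\in\Zc$ be infinite, $\eps\in(0,1/\rho)$ and $0<\theta<(\eps/\kappa)^2$.
\begin{enumerate}[(a)]
\item For each edge $e$ of $G[R]$, with the other weights fixed, $y_R$ is a ratio of polynomials of degree at most two in $\delta_e$.
\item Almost surely $a_R\ne0$, and $\pr(|y_R|\le1/2)>0$.
\item Almost surely $\partial_\eps y_R\ne0$.
\item Almost surely there is $M<\infty$ such that
\begin{equation}\label{eq:trans}
\max_{u\in R:\ uv\in E}|\partial_{uv}\,y_R|\ge\theta^n/M\qquad\text{for all $n>k$ and all }v\in R_n\setminus R_{n-1}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:tech}(b) and (d)]
We may assume $h>0$. We treat the two parts together, with the following choices.
\begin{itemize}
\item For (b), let $t_0=\eps$, $J=\{\eps\}$ and $\alpha=1$. Let $\sigma$ be the unit mass on $J$, and let $\Ic(\mu)=\mu(J)^2$ for a measure $\mu$ on $J$.
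\item For (d), fix $0<\alpha<\min\{1,h/\log_2(\kappa/t)\}$. Let $J=[t_0,t]$ with $t_0<t$ close to $t$. Let $\sigma$ be Lebesgue measure on $J$, and let $\Ic(\mu)=\iint|\eps-\eps'|^{-\alpha}\,\mu(d\eps)\,\mu(d\eps')$.
\end{itemize}
In both cases $\Ic(\mu)\ge\mu(J)^2$ and $(t_0/\kappa)^{2\alpha}>4^{-h}$. So we can choose $\beta$ and $\theta$ with
\begin{equation}\label{eq:params}
0<\beta<h,\qquad 0<\theta<(t_0/\kappa)^2,\qquad 4^{-\beta}<\theta^\alpha .
\end{equation}
Take a cell $\Zc$ with $\dim_H\Zc>\beta$. Frostman's lemma \cite[Theorem~8.17]{Mattila} states that a compact metric space of dimension greater than $\beta$ carries a probability measure giving each Borel set mass at most $C$ times its diameter to the power $\beta$. Thus there is a probability measure $\nu$ on $\Zc$ with
\begin{equation}\label{eq:frostman}
\nu([R]_n)\le C4^{-\beta n}.
\end{equation}
It has no atoms, so $\nu$-almost every $R$ is infinite.

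\medskip\noindent\textbf{Step 1: first moment.}
Call $(R,\eps,\delta)$ \emph{good} if $R$ is infinite, \eqref{eq:trans} holds, and
\[
|a_R|\ge1/M,\qquad |y_R|\le1/2,\qquad|\partial_\eps y_R|\ge1/M .
\]
Goodness does not depend on $x$. By Lemma~\ref{lem:key} and monotone convergence, we can fix $M$ so that the good triples have $(\nu\otimes\sigma\otimes\pr)$-measure $m_0>0$. For $0<r\le1/2$, let $\Ec(R,\eps)$ be the event that $(R,\eps,\delta)$ is good and $|x-y_R|\le r$. Define a random measure on $J$ by
\[
\mu_r(d\eps)=r^{-1}\,\nu\{R:\ \Ec(R,\eps)\text{ occurs}\}\ \sigma(d\eps).
\]
Integrating over $x$ first gives $\pr(\Ec(R,\eps))\le r$ and $\ex\,\mu_r(J)=m_0$.

\medskip\noindent\textbf{Step 2: two channels.}
We claim that for distinct $R,R'\in\Zc$ with $R\wedge R'=n$, and all $\eps,\eps'\in J$,
\begin{equation}\label{eq:two}
\pr\big(\Ec(R,\eps)\cap\Ec(R',\eps')\big)\le Cr^2\theta^{-n}.
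\end{equation}
Note that $n\ge k$. By symmetry, assume that there is $v\in R_{n+1}\setminus R'_{n+1}$. Then $v\notin R_n$, and $v$ has a neighbor in $R_n=R'_n$. It follows that $v\notin R'$. So $\Ec(R',\eps')$ does not depend on the weights of the edges at $v$.

On $\Ec(R,\eps)$, one of the at most $D$ edges $e$ of $G[R]$ at $v$ satisfies
\[
|y_R-x|\le r\quad\text{and}\quad|\partial_ey_R|\ge\theta^{n+1}/M .
\]
Fix $e$ and all weights other than $\delta_e$. By Lemma~\ref{lem:key}(a), the function $\delta_e\mapsto y_R$ is constant or takes each value at most twice. By change of variables, the two inequalities confine $\delta_e$ to a set of length at most $4rM\theta^{-n-1}$. Multiplying by $\pr(\Ec(R',\eps'))\le r$ and summing over $e$ proves \eqref{eq:two}.

\medskip\noindent\textbf{Step 3: second moment.}
We show that for all small $r$,
\begin{equation}\label{eq:energy}
\ex\,\Ic(\mu_r)\le C\iint\theta^{-\alpha(R\wedge R')}\,\nu(dR)\,\nu(dR')\le C\sum_n4^{-\beta n}\theta^{-\alpha n}=:C_0<\infty .
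\end{equation}
The second inequality and the finiteness follow from \eqref{eq:frostman} and \eqref{eq:params}. In case (b), the first inequality is \eqref{eq:two}.

In case (d) we also need the following bound, for all $R$ and $\delta$:
\begin{equation}\label{eq:short}
\sigma\{\eps:\ \Ec(R,\eps)\text{ occurs}\}\le Cr .
\end{equation}
On this set, $f_R=a_R(x-y_R)$ satisfies $|f_R|\le Cr$, and for small $r$,
\[
|\partial_\eps f_R|=|(x-y_R)\,\partial_\eps a_R-a_R\,\partial_\eps y_R|\ge M^{-2}/2 .
\]
Since $\partial_\eps^2f_R$ is uniformly bounded, $J$ splits into a bounded number of intervals on each of which $\partial_\eps f_R$ varies by at most $M^{-2}/4$. On any of them that meets the set, $f_R$ is monotone with $|\partial_\eps f_R|\ge M^{-2}/4$. This proves \eqref{eq:short}.

Now fix $R,R'$ with $R\wedge R'=n$. Use \eqref{eq:two} where $|\eps-\eps'|\le\theta^n$, and use \eqref{eq:short} for both channels elsewhere. This gives
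\[
r^{-2}\,\ex\iint_{J\times J}\frac{1_{\Ec(R,\eps)}1_{\Ec(R',\eps')}}{|\eps-\eps'|^{\alpha}}\,d\eps\,d\eps'
\le C\theta^{-n}\theta^{(1-\alpha)n}+C\theta^{-\alpha n}\le C\theta^{-\alpha n},
\]
and \eqref{eq:energy} follows.

\medskip\noindent\textbf{Step 4: passage to the limit.}
Put $\eta=m_0^2/(8C_0)$. The Paley--Zygmund inequality gives $\pr(\mu_r(J)\ge m_0/2)\ge2\eta$, and Markov's inequality gives $\pr(\Ic(\mu_r)>C_0/\eta)\le\eta$. Hence, with probability at least $\eta$, we have
\[
\mu_r(J)\ge m_0/2\quad\text{and}\quad\Ic(\mu_r)\le C_0/\eta
\]
for infinitely many $r\in\{1/2,1/3,\ldots\}$. On this event a subsequence converges weakly to a nonzero measure $\mu$ on $J$, and $\Ic(\mu)<\infty$ by lower semicontinuity.

If $\eps$ is in the support of $\mu$, there are $\eps_\ell\to\eps$ and $R^\ell\in\Zc$ with $f_{R^\ell}(\eps_\ell)\to0$. By compactness of $\Zc$, some $R\in\Zc$ has $f_R(\eps)=0$. So the support of $\mu$ lies in $B_\delta$. This proves (b). In case (d), a set carrying a nonzero measure of finite $\alpha$-energy has dimension at least $\alpha$ \cite[Chapter~8]{Mattila}. Hence $\dd(t)\ge\alpha$, and (d) follows.
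\end{proof}

\section{Proofs of auxiliary results}\label{sec:aux}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}

The idea is to assign chosen values to the boundedly many weights near $F$. This costs only a constant factor in a negative moment, and it reduces the channel to a cycle with one attachment. We drop the subscript $R$ from $a,c,y$. For $\partial=\partial_e$ or $\partial=\partial_\eps$, put
\[
\Phi_\partial=a\,\partial c-c\,\partial a .
\]
Then $\partial y=-\Phi_\partial/a^2$ where $a\ne0$, and $\Phi_\partial=ac\;\partial\log|c/a|$ where $ac\ne0$.

\medskip\noindent\textbf{Step 1: dependence on finitely many weights.}
Let $H\subset R$ be finite with $F\subset H$. Call an edge of $G[H\cup ij]$ \emph{inner}. Let $\tilde A$ be the Schur complement of $A_{R\setminus H}$ in $A_{R\cup ij}$. It equals $A_{H\cup ij}$ minus a positive semidefinite matrix that does not involve the inner weights, and $\tilde A\succeq(1-\rho\eps)I$. Taking a further Schur complement gives
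\[
f_R=\det\tilde A_{i\cup H,\,j\cup H}\big/q,\qquad q=\det\tilde A_H\in[(1-\rho\eps)^{|H|},1],
\]
with row $i$ and column $j$ listed first. The denominator $q$ does not involve $x$. So $a=\hat a/q$ and $c=\hat c/q$, where $\hat a,\hat c$ are polynomials of degree at most two in each inner weight, with coefficients that depend smoothly on $\eps$. Choosing $H$ to contain the ends of $e$ proves (a). Moreover, if $\partial=\partial_\eps$, or $\partial=\partial_e$ for an inner edge $e\ne e_0$, then
\begin{equation}\label{eq:poly}
q^2\Phi_\partial=\hat a\,\partial\hat c-\hat c\,\partial\hat a\quad\text{is a polynomial of degree at most four in each inner weight.}
\end{equation}

For (b), $a$ equals $\eps$ or is given by \eqref{eq:slope}, so it is almost surely nonzero by Lemma~\ref{lem:moment}. If the weights are $1$ on $P_1$ and $0$ elsewhere, then $c=0$, and $a\ne0$ by repeated use of \eqref{eq:slope}. By continuity, $|y|\le1/2$ on a nonempty open set of weights, and such a set has positive probability.

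\medskip\noindent\textbf{Step 2: a cycle with one attachment.}
Let $v\in R_n\setminus R_{n-1}$ with $n>k$. Choose a shortest path $v_0,v_1,\ldots,v_m=v$ in $G[R]$ from $F$ to $v$. Only $v_0$ lies in $F$, and $2\le m\le n+k$ by \eqref{eq:cell}. Put $z=v_1$, $u=v_{m-1}$ and $e(v)=uv$. Choose a path $Q\ne P_1$ of the cell so that $v_0$ lies on $P_1$ or $Q$.

Let $E_0$ be the set of edges of $G[R\cup ij]$, other than $e_0$, with an end in $F\cup ij$. Note that $e(v)\notin E_0$. For $\tau\in\{0,1\}$, let $\xi^\tau$ be the following assignment of weights to $E_0$: weight $1$ on the edges of $P_1$ and $Q$, weight $\tau$ on $v_0z$, and weight $0$ on the rest. The weights outside $E_0$ remain free.

Under $\xi^0$, the terms $ax$ and $c$ come from $P_1$ and $Q$ alone. A path with $L$ edges of weight $1$ contributes $\pm\eps^L/\det T$. Here $T$ is the tridiagonal matrix on its interior, with $1$ on the diagonal and $\eps$ next to it, and $0<\det T\le1$. So the values $a^0,c^0$ of $a,c$ under $\xi^0$ do not depend on the free weights. They satisfy $|a^0c^0|\ge\eps^{L_0}$, where $L_0$ is the total length of the paths of the cell.

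Under $\xi^1$, the set $R\setminus F$ is attached to the cycle only through $v_0z$. Eliminating it subtracts $\eps^2g$ from the diagonal entry at $v_0$, where $g=\Gamma_{R\setminus F}(z,z)$. For the path containing $v_0$, this multiplies $\det T$ by
\[
\psi=1-\eps^2gg'\in(0,1),\qquad\text{where } g'=T^{-1}(v_0,v_0)\ge1 .
\]
Consequently, under $\xi^1$,
\begin{equation}\label{eq:special}
(a,c)=(a^0/\psi,\ c^0)\qquad\text{or}\qquad(a,c)=(a^0,\ c^0/\psi).
\end{equation}
From now on, let $H$ consist of $F$, the neighbors of $F\cup ij$ in $R$, and $u,v$. All edges in $E_0$ are inner, as is $e(v)$. The sizes of $H$ and $E_0$ are bounded independently of $v$.

\medskip\noindent\textbf{Step 3: proof of (c).}
Since $R$ is infinite, a vertex $v$ as in Step~2 exists. By \eqref{eq:special}, the values of $\partial_\eps\log|c/a|$ under $\xi^1$ and $\xi^0$ differ by $\pm\partial_\eps\log\psi$. The identity
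\[
\partial_\eps\big[\eps(I+\eps\Delta_S)^{-1}\big]=(I+\eps\Delta_S)^{-2}
\]
shows that the positive functions $\eps g$ and $\eps g'$ have positive derivatives. Thus $\partial_\eps\psi<0$, and $\Phi_{\partial_\eps}$ is nonzero under at least one of $\xi^0,\xi^1$. Whatever the weights outside $E_0$, the polynomial \eqref{eq:poly} in the weights on $E_0$ is therefore not identically zero. So it is almost surely nonzero.

\medskip\noindent\textbf{Step 4: proof of (d).}
By \eqref{eq:kappa} and the assumption on $\theta$, we can choose $s\in(0,1/2)$ and $\gamma_1>\gamma$ such that
\begin{equation}\label{eq:s}
\gamma_1\theta^{s/2}<(1-s)\eps^s .
\end{equation}
Write $\Phi_v$ for $\Phi_{\partial_{e(v)}}$, and $\Phi_v^1$ for its value under $\xi^1$. We have $\partial_{e(v)}g=-2\eps\,\Gamma_{R\setminus F}(z,u)\,\Gamma_{R\setminus F}(z,v)$, so \eqref{eq:special} gives
\[
|\Phi_v^1|=|a^0c^0|\,\psi^{-2}\eps^2g'\,|\partial_{e(v)}g|\ \ge\ \eps^{L_0+3}\,|\Gamma_{R\setminus F}(z,u)\,\Gamma_{R\setminus F}(z,v)| .
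\]
Both $u$ and $v$ are joined to $z$ in $G[R\setminus F]$ by paths of length at most $n+k$. Apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:moment}, using \eqref{eq:row} instead for the first factor if $u=z$. This gives
\[
\ex\,|\Phi_v^1|^{-s/2}\le C\big((1-s)\eps^s\big)^{-n}.
\]
Next, condition on the weights outside $E_0$ and apply Lemma~\ref{lem:poly} below to the polynomial \eqref{eq:poly} at the point $\xi^1$, with exponent $s/2<1/4$. Since $q$ lies between two positive constants,
\[
\ex\,|\Phi_v|^{-s/2}\le C\,\ex\,|\Phi_v^1|^{-s/2}\le C\big((1-s)\eps^s\big)^{-n},
\]
with $C$ independent of $v$. In particular, each $\Phi_v$ is almost surely nonzero. Since $|R_n|\le C\gamma_1^n$, Markov's inequality and \eqref{eq:s} give
\[
\sum_{n>k}\ \sum_{v\in R_n\setminus R_{n-1}}\pr(|\Phi_v|<\theta^n)\le C\sum_n\Big(\frac{\gamma_1\theta^{s/2}}{(1-s)\eps^s}\Big)^n<\infty .
\]
By the Borel--Cantelli lemma, the infimum of $\theta^{-n}|\Phi_v|$ over these pairs $(n,v)$ is almost surely positive. As $|\partial_{e(v)}y|=|\Phi_v|/a^2$, this proves \eqref{eq:trans}. \qed

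\subsection{Auxiliary lemmas}

The first two lemmas are standard, and we include short proofs.

\begin{lem}\label{lem:poly}
Let $N$ be a polynomial of degree at most four in each of $m$ variables, let $w$ be uniform on $[-1,1]^m$, and let $0<s<1/4$. Then $\ex|N(w)|^{-s}\le C_s^m|N(\xi)|^{-s}$ for every $\xi\in[-1,1]^m$, where $C_s$ depends only on $s$.
\end{lem}

\begin{proof}
Suppose $m=1$, and write $N(w)=b\prod_\ell(w-\zeta_\ell)$ with at most four complex roots. Treating $|\zeta|\le2$ and $|\zeta|>2$ separately gives $\ex|w-\zeta|^{-4s}\le C(1+|\zeta|)^{-4s}$. By H\"older's inequality,
\[
\ex|N(w)|^{-s}\le C_s\Big(|b|\prod_\ell(1+|\zeta_\ell|)\Big)^{-s}\le C_s|N(\xi)|^{-s}.
\]
For general $m$, apply this to one coordinate at a time.
\end{proof}

\begin{lem}\label{lem:cond}
For every $S\subset V$, the conditional covariance of $X_S$ given $X_{V\setminus S}$ is $\Gamma_S$.
\end{lem}

\begin{proof}
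Let $K=V\setminus S$ and $Y=AX$. Then $\ex Y_uX_v=1\{u=v\}$ and $\ex Y_uY_v=A_{u,v}$. Since $A$ and $A^{-1}$ are bounded, combinations of the $X_v$ or the $Y_v$ with square-summable coefficients converge in $L^2$. In the decomposition $X_S=\Gamma_SY_S-\Gamma_SA_{S,K}X_K$, the first term is independent of $X_K$, and the second has coordinates in the closed span of $X_K$. The first term has covariance $\Gamma_SA_S\Gamma_S=\Gamma_S$.
\end{proof}

\begin{lem}\label{lem:h}
\begin{enumerate}[(a)]
\item $h\le\frac12\liminf_n|V_n(o)|/n$.
\item Let $R$ be an $ij$-channel, and let $T_n$ be the set of vertices outside $R\cup ij$ that have a neighbor in $R_n$. Then $h\ge\frac12\liminf_n|T_n|/n$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For fixed $i,j$ there is $n_0$ with $R_n\subset V_{n+n_0}(o)$ for all $R$ and $n$. So $\Kc^{ij}$ is covered by at most $2^{|V_{n+n_0}(o)|}$ sets of diameter at most $4^{-n}$.

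(b) Add each vertex of $\bigcup_nT_n$ to $R$ independently with probability $1/2$. The result $R'$ is a channel, and $R'_{n+1}\cap T_n=R'\cap T_n$. So the law of $R'$ gives mass at most $2^{-|T_n|}$ to each cylinder of level $n+1$. The mass distribution principle gives the bound.
\end{proof}

\subsection{Proofs of the corollaries and examples}

\begin{proof}[Proof of Corollary~\ref{cor:trans}]
Automorphisms of $G$ can move any finite set of edges off itself, so every invariant event has probability $0$ or $1$. Hence $\dim_H(B_\delta\cap(0,t])$ is almost surely constant, and the probability in Theorem~\ref{thm:tech}(b) equals one. For trees, apply Lemma~\ref{lem:reduce}. By Theorem~\ref{thm:tech}, it remains to estimate $h$ when $G$ contains a cycle $O$. In this case every vertex has degree $D\ge3$.

Take a geodesic ray starting on $O$, and let $o_0,o_1,\ldots$ be its part from its last visit to $O$. Choose consecutive vertices $i,j$ of $O$ other than $o_0$. Then $R^0=(O\setminus ij)\cup\{o_0,o_1,\ldots\}$ is a connected $ij$-channel. Each vertex of the ray has a neighbor off the ray, and any vertex has at most three neighbors on it. So $h\ge1/6$ by Lemma~\ref{lem:h}(b). If $G$ has linear growth, then $h<\infty$ by Lemma~\ref{lem:h}(a).

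Now suppose that $b_L=|V_L(o)|$ is not $O(L)$. Fix $L\ge2$. For large $m$, the balls $W_m=V_L(o_{m(2L+1)})$ are disjoint and avoid $O$, and each meets the ray in $2L+1$ vertices. Choose a spanning tree of $G[W_m]$ with the largest possible number $\ell$ of leaves. We claim that
\[
\ell\ge b_{L-1}/(2D+2),
\]
a weak form of the bounds on leafy spanning trees that go back to \cite{KW}. Suppose that a vertex $v$ has degree at least three in $G[W_m]$, and that $v$ and all its neighbors in $G[W_m]$ have degree two in the tree. Add a non-tree edge at $v$, and delete the other edge at $v$ of the resulting cycle. This creates a leaf and destroys none, which is impossible. So each of the $b_{L-1}$ vertices within distance $L-1$ of the center is within distance one of a vertex whose tree degree is not two. There are fewer than $2\ell$ such vertices, which proves the claim.

Add to $R^0$ all vertices of these balls except the leaves that lie off the ray. The result is a connected channel $R$, and $R\cap W_m\subset R_{m(2L+1)+n_0}$ for some $n_0$ independent of $m$. Each omitted leaf has a neighbor in $R\cap W_m$. By Lemma~\ref{lem:h}(b),
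\[
h\ge\frac{b_{L-1}/(2D+2)-(2L+1)}{2(2L+1)} .
\]
The right side is unbounded in $L$, so $h=\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
Here $\rho=2p$, $\kappa=\eu$ and $|V_n(o)|=2pn+1$, so $h\le p$. For $i=-1$ and $j=1$, the set $R=p\ints$ is a channel with $|T_n|\ge2(p-1)n-2$, so $h\ge p-1$. Apply Theorem~\ref{thm:tech} and the zero--one law above.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Both graphs consist of a triangle $i,j,o$ and a tree rooted at $o$. The $ij$-channels are the subtrees containing $o$. Every other pair of vertices has at most one channel.

(a) Let the tree consist of a finite part followed by $m$ disjoint rays, with a pendant leaf at each vertex of each ray, arranged so that $D=3$. Lemma~\ref{lem:h}(b), applied to the tree without the pendant leaves, gives $h\ge m/2$. The channels meet at most $C(n+2)^m2^{mn}$ cylinders of level $n$, so $h=m/2$.

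We have $f_R=\eps\delta_{ij}-\eps^2\delta_{io}\delta_{oj}\Gamma_R(o,o)$, and the resolvent identity gives
\[
\Gamma_R(o,o)-\Gamma_{R_n}(o,o)=-\sum_{u\in R_n,\ v\in R\setminus R_n}\Gamma_{R_n}(o,u)\,A_{u,v}\,\Gamma_R(v,o).
\]
The sum has a bounded number of nonzero terms, and in each of them $u$ has depth $n-1$ and $v$ has depth $n$. Let $\eps<1/3$. If $w$ has depth $\ell$ in a subtree $S\ni o$, then iterating \eqref{eq:row} along the path from $o$ to $w$ gives
\[
|\Gamma_S(o,w)|\le(1-3\eps)^{-\ell-1}\eps^\ell\prod_{e\text{ on the path}}|\delta_e| .
\]
Apart from boundedly many edges, this path follows one of the $m$ rays. Since $\ex\log|\delta_e|=-1$, the strong law of large numbers verifies the hypothesis on $Y$ in Lemma~\ref{lem:cover} for every $\lambda>\eps/(\eu(1-3\eps))$. Under the stated condition on $\eps$, we can take $\lambda<2^{-h}$. The finitely many channels of other pairs are handled by Lemma~\ref{lem:moment}, and Lemma~\ref{lem:reduce} gives perfectness. The last assertion of (a) now follows from Theorem~\ref{thm:tech}(b).

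(b) Put $n_0=0$ and $n_{k+1}=4^{n_k}$. Suppose the tree has been built to depth $n_k$, and pick one of its vertices $v_k$. At depths $n_k\le n<n_{k+1}$, give two children to each descendant of $v_k$, counting $v_k$ itself, and one child to every other vertex. Schedule the choices so that every vertex ever created is picked infinitely often. For $k\ge1$ and $n_k\le n\le n_{k+1}$, the number of vertices at depth $n$ is at least
\[
\max\{2^{n-n_k},\,2^{n_k-n_{k-1}}\}\ge2^{(n-n_{k-1})/2}\ge2^{n/4}.
\]

Fix $v\ne o$ and consider the channels that omit $v$, and hence all its descendants. Suppose that $v_k=v$, and let $n=n_{k+1}$. The vertices of depth at most $n$ that do not descend from $v$ are covered by at most $2^{n_k}=\sqrt n$ paths from $o$ of length at most $n$. A channel meets each such path in an initial segment. So these channels meet at most $(n+1)^{\sqrt n}$ cylinders of level $n+1$. This holds for infinitely many $n$, so they form a set of dimension zero. Every $ij$-channel other than the whole tree omits some $v$, and therefore $h=0$.
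\end{proof}

\begin{thebibliography}{URBY13}\small

\bibitem[AAZ19]{AAZ} A.~A. Amini, B.~Aragam and Q.~Zhou. On perfectness in Gaussian graphical models. arXiv:1909.01978, 2019.

\bibitem[BGM05]{BGM} A.~Becker, D.~Geiger and C.~Meek. Perfect tree-like Markovian distributions. \emph{Probab. Math. Statist.} 25 (2005).

\bibitem[BFM24]{BFM} P.~Boeken, P.~Forr\'e and J.~M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024; revised 2026.

\bibitem[Fal+17]{Fallat} S.~Fallat, S.~Lauritzen, K.~Sadeghi, C.~Uhler, N.~Wermuth and P.~Zwiernik. Total positivity in Markov structures. \emph{Ann. Statist.} 45 (2017).

\bibitem[KW91]{KW} D.~J. Kleitman and D.~B. West. Spanning trees with many leaves. \emph{SIAM J. Discrete Math.} 4 (1991).

\bibitem[LPM01]{LPM} M.~Levitz, M.~D. Perlman and D.~Madigan. Separation and completeness properties for AMP chain graph Markov models. \emph{Ann. Statist.} 29 (2001).

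\bibitem[LM07]{LM} R.~Ln\v{e}ni\v{c}ka and F.~Mat\'u\v{s}. On Gaussian conditional independence structures. \emph{Kybernetika} 43 (2007).

\bibitem[Lyo90]{Lyons} R.~Lyons. Random walks and percolation on trees. \emph{Ann. Probab.} 18 (1990).

\bibitem[MJW06]{MJW} D.~M. Malioutov, J.~K. Johnson and A.~S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. \emph{J. Mach. Learn. Res.} 7 (2006).

\bibitem[Mat95]{Mattila} P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem[Mee95]{Meek} C.~Meek. Strong completeness and faithfulness in Bayesian networks. \emph{Proc. UAI}, 1995.

\bibitem[MR18]{MR} D.~Montague and B.~Rajaratnam. Graphical Markov models for infinitely many variables. \emph{Trans. Amer. Math. Soc.} 370 (2018). arXiv:1501.07878.

\bibitem[Pe\~n11]{Pena} J.~M. Pe\~na. Faithfulness in chain graphs: the Gaussian case. \emph{Proc. AISTATS}, 2011.

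\bibitem[PSS06]{PSS} Y.~Peres, K.~Simon and B.~Solomyak. Absolute continuity for random iterated function systems with overlaps. \emph{J. London Math. Soc.} 74 (2006). arXiv:math/0502200.

\bibitem[PS96]{PS} Y.~Peres and B.~Solomyak. Absolute continuity of Bernoulli convolutions, a simple proof. \emph{Math. Res. Lett.} 3 (1996).

\bibitem[PS95]{PoS} M.~Pollicott and K.~Simon. The Hausdorff dimension of $\lambda$-expansions with deleted digits. \emph{Trans. Amer. Math. Soc.} 347 (1995).

\bibitem[Sol95]{Sol} B.~Solomyak. On the random series $\sum\pm\lambda^n$ (an Erd\H{o}s problem). \emph{Ann. of Math.} 142 (1995).

\bibitem[SGS93]{SGS} P.~Spirtes, C.~Glymour and R.~Scheines. \emph{Causation, Prediction, and Search}. Springer, 1993.

\bibitem[URBY13]{URBY} C.~Uhler, G.~Raskutti, P.~B\"uhlmann and B.~Yu. Geometry of the faithfulness assumption in causal inference. \emph{Ann. Statist.} 41 (2013).

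\end{thebibliography}

\end{document}
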